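# Stability of the Tropical Metric on Phylogenetic Tree Space: A Parity Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Phylogenetic trees can be compared through their edge lengths, using the Billera–Holmes–Vogtmann (BHV) metric, or through their leaf-to-leaf distances, using the tropical metric. The stability theorem of Monod, Lin, Yoshida, and Kang relates the two. For rooted trees with $N$ leaves, with external edges included, the tropical distance is at most $\sqrt{N+1}$ times the BHV distance, and for $N\ge4$ this constant is optimal. We give a short, self-contained proof from one observation: in a rooted binary tree with $N$ leaves, two leaf-to-leaf paths differ in at most $N+1$ edges. The bound is then the Cauchy–Schwarz inequality, and optimality is its equality case. The argument also repairs two miscalculations in the original proof. It shows that the restriction $N\ge4$ is necessary, and that the optimal constant for unrooted trees with $N\ge4$ leaves is $\sqrt N$.

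**Keywords:** BHV tree space; handshake lemma; phylogenetic trees; stability; tropical metric.

## 1 Introduction

A phylogenetic tree records both the order in which lineages split and the amount of change along each branch. To analyze a sample of such trees, one needs a distance that accounts for both kinds of information. The standard choice is due to Billera et al. (2001), who glued Euclidean orthants of edge lengths into what is now called *BHV space*.

A second approach describes a tree by the distances between its leaves, which places tree space within *tropical geometry* (Speyer and Sturmfels, 2004; Lin et al., 2017). Monod et al. (2018) developed this approach for statistics under the name *palm tree space*. Their stability theorem links the two geometries by the inequality $d_{\mathrm{tr}}\le\sqrt{N+1}\,d_{\mathrm{BHV}}$, together with the assertion that no smaller constant works. Their proof is the only one we know of. It treats internal and external edges separately, sorts the changes in length by sign and size, and then computes the distances in a specially weighted example.

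In this paper, we replace this bookkeeping with a single count of vertex degrees. For rooted trees, the count proves the inequality for all $N\ge2$ and identifies an extremal pair for all $N\ge4$. The original statement leaves the condition $N\ge4$ implicit; optimality is false without it.

From Monod et al. (2018) we keep the use of Cauchy–Schwarz one orthant at a time and the choice of a caterpillar for the example. The parity property that we use is familiar from algebraic phylogenetics: edge sets with even degree at every non-leaf vertex of a trivalent tree are closed under symmetric difference, and they are unions of disjoint paths (Buczyńska and Wiśniewski, 2006, Lemma 2.10 and Section 3.1). Our contribution is to observe that this property determines the stability constant. We prove the part of it that we need.

Section 2 recalls the definitions. Section 3 proves the theorem, examines its hypotheses, and compares the proof with the original. Section 4 concludes with a brief discussion.

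## 2 Background and Motivation

This section fixes notation for trees and for the two distances between them.

### 2.1 Defining Phylogenetic Trees

Let $N\ge2$. A *rooted binary topology* $T$ is a tree with leaves labeled $1,\dots,N$, a root of degree $2$, and all other vertices of degree $3$. It has $N-1$ non-leaf vertices. Its edge set $E(T)$ consists of $N$ external edges and $N-2$ internal edges. We name each edge by its *clade*, the set of leaves below it.

A *phylogenetic tree* is a vector of edge lengths $u$ in one of the orthants $\mathcal O_T=\mathbb R_{\ge0}^{E(T)}$. Nonbinary trees arise when some internal lengths vanish.

Write $P_{ij}\subseteq E(T)$ for the set of edges on the path between distinct leaves $i$ and $j$. These are the clades containing exactly one of $i$ and $j$. If $\chi_P$ denotes the indicator vector of an edge set $P$, then the distance between the two leaves is

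$$
w_{ij}(u)=\langle\chi_{P_{ij}},u\rangle. \tag{1}
$$

### 2.2 Metrics on Tree Spaces: BHV Space

BHV space is the union of the orthants $\mathcal O_T$, with two points identified when they have the same clades of positive length and give them the same lengths. The quantities (1) respect this identification. The *BHV metric* is the length metric of the glued space:

$$
d_{\mathrm{BHV}}(u,u')=\inf\sum_{r=1}^{k}\|u^{r}-u^{r-1}\|_2. \tag{2}
$$

The infimum runs over all *chains* $u=u^0,u^1,\dots,u^k=u'$ in which consecutive trees share an orthant. External edges are included, as in Owen and Provan (2011) and in the theorem of Monod et al. (2018).

### 2.3 Tropical Geometry and Phylogenetic Tree Space

Put $n=\binom N2$, and let $\mathbf 1$ denote the all-one vector. The function $\|x\|_{\mathrm{tr}}=\max_a x_a-\min_a x_a$ is a seminorm on $\mathbb R^n$, because $\max$ is subadditive and $\min$ is superadditive. It vanishes exactly on $\mathbb R\mathbf 1$, so it is a norm on the *tropical projective torus* $\mathbb R^n/\mathbb R\mathbf 1$. The induced distance is the *tropical metric*.

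*Palm tree space* $\mathcal P_N$ is the set of classes of the vectors $(w_{ij}(u))_{i<j}$, equipped with this metric. For two trees we write

$$
d_{\mathrm{tr}}(u,u')=\max_{i<j}\big(w_{ij}(u)-w_{ij}(u')\big)-\min_{i<j}\big(w_{ij}(u)-w_{ij}(u')\big). \tag{3}
$$

## 3 Palm Tree Space

We now prove the stability theorem directly from definitions (1)–(3).

### 3.1 Stability of the Tropical Metric

The constant comes from the following count, in which $\triangle$ denotes symmetric difference.

**Lemma 1.** *If $P$ and $Q$ are leaf-to-leaf paths in a rooted binary topology with $N$ leaves, then $|P\triangle Q|\le N+1$.*

*Proof.* Each of the $N-1$ non-leaf vertices meets an even number of edges of $P$ and an even number of edges of $Q$. It therefore meets an even number of edges of $P\triangle Q$, and hence at most two, since its degree is at most three. Among the leaves, only the at most four endpoints of $P$ and $Q$ can meet $P\triangle Q$, each in one edge. Every edge has two ends, so

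$$
2\,|P\triangle Q|\le 2(N-1)+4. \qquad\square
$$

**Theorem 2 (Stability).** *Let $u$ and $u'$ be rooted phylogenetic trees with $N\ge2$ leaves. Then*

$$
d_{\mathrm{tr}}(u,u')\le\sqrt{N+1}\cdot d_{\mathrm{BHV}}(u,u').
$$

*For every $N\ge4$, the constant $\sqrt{N+1}$ is optimal.*

*Proof.* Suppose that $u$ and $u'$ share an orthant, and let $P$ and $Q$ be paths attaining the maximum and the minimum in (3). By (1), Cauchy–Schwarz, and Lemma 1,

$$
d_{\mathrm{tr}}(u,u')=\langle\chi_P-\chi_Q,\;u-u'\rangle\le\sqrt{|P\triangle Q|}\;\|u-u'\|_2\le\sqrt{N+1}\;\|u-u'\|_2. \tag{4}
$$

For arbitrary $u$ and $u'$, sum (4) over the steps of a chain, apply the triangle inequality for $d_{\mathrm{tr}}$, and take the infimum in (2). This proves the bound.

For optimality, let $N\ge4$. Take a path $v_2v_3\cdots v_N$ rooted at $v_N$. Attach leaf $1$ to $v_2$, and attach leaf $k$ to $v_k$ for $2\le k\le N$ (Figure 1). The paths $P=P_{12}$ and $Q=P_{3N}$ are disjoint and have $2$ and $N-1$ edges, respectively. Set

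$$
u=\mathbf 1+\chi_P,\qquad u'=\mathbf 1+\chi_Q.
$$

Then $w_{12}(u)-w_{12}(u')=2$ and $w_{3N}(u)-w_{3N}(u')=-(N-1)$. Hence $d_{\mathrm{tr}}(u,u')\ge N+1$, while $d_{\mathrm{BHV}}(u,u')\le\|u-u'\|_2=\sqrt{N+1}$. No smaller constant is therefore possible. $\square$

```
1 ═══ v_2 ─── v_3 ═══ v_4 ═══ ··· ═══ v_N  (root)
       ║       ║       │               ║
       2       3       4               N
```

*Figure 1: The paths $P_{12}$ and $P_{3N}$, drawn with double lines. Together they visit each non-leaf vertex exactly once, so equality holds in Lemma 1.*

### 3.2 Small and Unrooted Trees

The same count shows that optimality needs both of its hypotheses.

*Remark 3 (Fewer than four leaves).* For $N=2$ there is only one pair of leaves, so $d_{\mathrm{tr}}$ vanishes identically.

For $N=3$, two distinct paths share an end leaf, whose edge cancels in $P\triangle Q$. The count becomes $2|P\triangle Q|\le2\cdot2+2$, so the bound holds with constant $\sqrt3$. In the three-leaf caterpillar, the trees $\mathbf 1+\chi_{P_{12}}$ and $\mathbf 1+\chi_{P_{13}}$ differ by $1$ in $w_{12}$ and by $-2$ in $w_{13}$. They satisfy $d_{\mathrm{tr}}\ge3$ and $d_{\mathrm{BHV}}\le\sqrt3$. The optimal constant is thus $\sqrt3$ rather than $2$.

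*Remark 4 (Unrooted trees).* Definitions (1)–(3) also apply to unrooted trees, with edges named by the bipartitions of the leaves that they induce. An unrooted binary topology has $N-2$ non-leaf vertices. The count now gives $|P\triangle Q|\le N$, so the bound holds with constant $\sqrt N$.

For $N\ge4$, suppress the root in Figure 1. The paths $P_{12}$ and $P_{3N}$ remain disjoint and now have $N$ edges in total. The same construction gives $d_{\mathrm{tr}}\ge N$ and $d_{\mathrm{BHV}}\le\sqrt N$, so $\sqrt N$ is optimal.

### 3.3 Comparison with the Original Proof

Within an orthant, Monod et al. (2018) estimate the maximum and the minimum in (3) separately. They bound $d_{\mathrm{tr}}$ by the sum of the absolute changes on all $N-2$ internal edges and on four external edges. This sum has $N+2$ terms, so Cauchy–Schwarz yields $\sqrt{N+2}$, although it is applied there with the factor $\sqrt{N+1}$. The identity in (4) keeps the two paths together and needs no sorting of edges. Lemma 1 then shows that at most $N+1$ terms occur at once.

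The pair of trees proposed there for optimality has $N-3$ internal edges and a root with three children. It is therefore a pair in a single unrooted binary topology, and the count in Remark 4 limits its ratio $d_{\mathrm{tr}}/d_{\mathrm{BHV}}$ to $\sqrt N$. Our pair is read off from the equality case of (4), which asks that $u-u'$ be a positive multiple of $\chi_P-\chi_Q$. Theorem 2 confirms that the constant stated by Monod et al. (2018) is the correct one for rooted trees with $N\ge4$.

### 3.4 Topology of Palm Tree Space

Monod et al. (2018) also show that palm tree space carries the Euclidean topology and is Polish. For completeness we include a short proof, which is a variant of a closed-subset argument that they sketch. It is independent of Theorem 2, and we claim no novelty for it.

**Proposition 5.** *The tropical metric induces the Euclidean topology on $\mathbb R^n/\mathbb R\mathbf 1$, and $\mathcal P_N$ is complete and separable.*

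*Proof.* All norms on a finite-dimensional real vector space are equivalent, which gives the first claim. By (1), $\mathcal P_N$ is a finite union of linear images of orthants. Each image is a finitely generated convex cone, and such cones are closed (Rockafellar, 1970, Theorem 19.1). Thus $\mathcal P_N$ is a closed subset of a finite-dimensional normed space, so it is complete and separable. $\square$

## 4 Discussion

We have shown that the square of the optimal stability constant is a combinatorial quantity: the largest number of edges in which two leaf-to-leaf paths of a binary topology can differ. The proof uses only the definition of the BHV metric. It needs neither nonpositive curvature nor the existence or uniqueness of geodesics.

### Future Work

Our extremal trees are not equidistant, whereas many statistical applications involve only equidistant trees. The bound of Theorem 2 applies to that class, but we have not determined the optimal constant for it.
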